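# A Short Proof of the Optimal Recharging Policy for Equidistant Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sweda, Dolinskaya, and Klabjan studied an electric vehicle that starts empty on a fixed path with deterministic energy use and identical charging stations. For equidistant stations and a linear overcharging cost, they determined the optimal number of stops by an eight-case formula. We give a short, self-contained proof of this formula. The key step is to write the overcharging penalty as a mixture of two penalties with integer thresholds. The saving from each additional stop can then be read off from two divisions with remainder, and the optimal number of stops is found by counting. We also give short proofs of their other optimal policies for this model, and we reduce the equidistant problem with any convex overcharging cost to two candidates.

**Keywords:** electric vehicles; optimal recharging policies; lot sizing; marginal analysis

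## 1 Introduction

A driver of an electric vehicle (EV) faces a tradeoff on every long trip. Each stop is an inconvenience, which favors a few large charges. However, charging near the top of the battery is slow and causes wear, which favors many small ones.

Sweda, Dolinskaya, and Klabjan (2017), hereafter SDK, model this tradeoff on a fixed path with identical stations, deterministic energy use, and an initially empty battery. Their most substantial theorem, which we take as their main one, is Theorem 4. It gives the optimal number of stops when the stations are equidistant and the overcharging cost is linear. Its proof rests on two exchange arguments. It then distinguishes three charging regimes and six transitions among them, computes a cost difference for each transition, and makes six comparisons to establish convexity.

The proof given here uses no exchanges, regimes, or transitions. Suppose that the path has $n$ edges and that $y$ edges, but not $y+1$, can be covered without overcharging. We show that the least total overcharge with $\xi$ stops is

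$$\delta\,(n-y\xi)^+ + \varepsilon\,(n-(y+1)\xi)^+$$

for every feasible $\xi$, with explicit constants $\delta,\varepsilon\ge0$. This expression is visibly convex, and its successive decrements are the thresholds in the theorem.

This paper offers: *(i)* a proof of SDK's Theorem 4 at full strength, including ties and widely spaced stations; *(ii)* short proofs of their Theorems 1–3 and of the correctness of their Algorithm 1; and *(iii)* a two-candidate rule for equidistant stations with any convex overcharging cost. Our Theorems 1–4 are numbered to match theirs, and none of their results is assumed. We do not address their heuristic bounds or their model variants.

Section 2 discusses related work, and Section 3 sets up the model. Section 4 presents the optimal policies, with the main theorem in Section 4.3. Section 5 treats nonlinear costs, Section 6 works through an example, and Section 7 concludes. All proofs are in Appendix A1.

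## 2 Literature review

Refueling along a fixed path with station-dependent prices is studied by Khuller et al. (2007) and Lin et al. (2007). SDK consider stopping and overcharging costs and show that it suffices to recharge only when the battery is empty. This is an analog of the zero-inventory property of Wagner and Whitin (1958), and Parmentier et al. (2021, Theorem 1) prove a related statement for nonlinear charging curves. The model, this property, and the policies in Section 4 are due to SDK. We know of no other proof of their Theorem 4.

The closest work outside the EV literature concerns the discrete economic order quantity problem. Kovalev and Ng (2008) show that two order sizes suffice and that the cost is convex in the number of orders, and Li (2009) finds the optimal number without a search. Section 5 is a counterpart of Li's result for recharging. Convexity in the number of segments also holds for general shortest path problems with Monge weights (Aggarwal et al. (1994)). Convexity alone, however, leaves SDK's thresholds to be computed. Here a single formula supplies both.

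The tools we use are classical. Expanding a convex function in the hinge functions $(x-j)^+$ goes back at least to Hardy et al. (1929). Superadditivity of a convex function that vanishes at zero is a case of Petrović's inequality (see Kadelburg et al. (2005)). Adding units for as long as they pay for themselves is marginal analysis (Fox (1966)). Our contribution is to observe that the linear recharging cost has only two hinges on the integers, and to derive the whole theorem from this.

## 3 Vehicle recharging problem

An EV with battery capacity $q_{max}$ starts empty on a path that requires $H>0$ units of energy. In the discrete model, the path has nodes $1,\dots,n+1$, the first $n$ nodes have stations, and edge $(i,i+1)$ requires $h_i\in(0,q_{max}]$. In the continuous model, the vehicle may recharge at any point before the destination.

A *policy* specifies $\xi$ stops and a recharging amount $r_i>0$ at each. It is *feasible* if the charge level stays in $[0,q_{max}]$, so its first stop must be at the origin. The stops divide the path into $\xi$ *legs*, with energy requirements $L_1,\dots,L_\xi>0$ that sum to $H$.

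Overcharging begins at the level $a=\alpha q_{max}$, where $0<\alpha<1$. The overcharging cost $f$ is convex and nondecreasing with $f(0)=0$. Hence

$$g(x)=f\big((x-a)^+\big)$$

is convex and nondecreasing on $[0,q_{max}]$ and vanishes on $[0,a]$. Recharging $r>0$ from level $q$ costs

$$s+\gamma r+g(q+r)-g(q),$$

where $s,\gamma\ge0$. A feasible policy is *optimal* if it minimizes the sum of these costs.

### 3.1 Properties of optimal recharging policies

Only one property is needed. Once the stops are chosen, the vehicle should recharge exactly what each leg requires.

**Lemma 1** *A feasible policy with legs $L_1,\dots,L_\xi$ exists if and only if every $L_i\le q_{max}$. The least cost of such a policy is*

$$\gamma H+s\xi+\sum_{i=1}^{\xi}g(L_i),\tag{1}$$

*and it is attained by $r_i=L_i$.*

*Proof.* In Appendix A1. ■

From now on, we describe a policy by its legs and take $r_i=L_i$.

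## 4 Solution methods

We minimize (1) for three kinds of path. The main theorem depends only on Lemmas 1 and 2 and Theorem 3.

### 4.1 Optimal policy for a general path

For nodes $i<j$, let $L_{ij}=h_i+\dots+h_{j-1}$. Form a network with an arc $(i,j)$ of weight $s+\gamma L_{ij}+g(L_{ij})$ whenever $L_{ij}\le q_{max}$ and either $j=n+1$ or $L_{i,j+1}>a$. SDK's Algorithm 1 is the $O(n^2)$ forward shortest path recursion on this acyclic network, so the following statement proves it correct.

**Proposition 1** *The network contains a path from $1$ to $n+1$, and the arcs of any shortest such path are the legs of an optimal policy.*

*Proof.* In Appendix A1. ■

### 4.2 Optimal policy for a path with continuous charging

We first fix the number of stops.

**Theorem 1** *In the continuous model, $\xi$ stops are feasible if and only if $\xi\ge\lceil H/q_{max}\rceil$. For each such $\xi$, equal legs $L_i=H/\xi$ are optimal among policies with $\xi$ stops.*

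*Proof.* In Appendix A1. ■

The closed forms for the number of stops require a linear overcharging cost.

**Assumption 1** *The overcharging cost is $f(x)=kx$ for some $k\ge0$.*

Under this assumption, let $\rho=s/k$, with $\rho=\infty$ if $k=0$. An additional stop is worthwhile exactly when it removes more than $\rho$ units of overcharge.

**Lemma 2** *Suppose that the decrements $\Delta(\xi)=W(\xi)-W(\xi+1)$, $\xi=0,1,\dots$, of a sequence $W$ are nonincreasing and eventually zero. Let $N$ be the number of decrements that exceed $\rho$. For any integer $m\ge0$, the smallest minimizer of $s\xi+kW(\xi)$ over the integers $\xi\ge m$ is $\max\{m,N\}$.*

*Proof.* In Appendix A1. ■

**Theorem 2** *In the continuous model under Assumption 1, the smallest optimal number of stops is*

$$\xi^*=\begin{cases}\lceil H/a\rceil, & \rho<H-a\lfloor H/a\rfloor\\ \lfloor H/a\rfloor, & H-a\lfloor H/a\rfloor\le\rho<a\ \text{ and }\ \lfloor H/a\rfloor\ge\lceil H/q_{max}\rceil\\ \lceil H/q_{max}\rceil, & \text{otherwise.}\end{cases}$$

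*Proof.* In Appendix A1. ■

### 4.3 Optimal policy for a path with equidistant stations

Now let $h_i=h$ for all $i$, so that $H=nh$, and put

$$z=\lfloor q_{max}/h\rfloor,\qquad m=\lceil n/z\rceil.$$

Each leg has between $1$ and $z$ edges, so any feasible number of stops satisfies $m\le\xi\le n$. Call a policy *balanced* if every leg has $\lfloor n/\xi\rfloor$ or $\lceil n/\xi\rceil$ edges. For each $\xi$ in this range, a balanced policy exists and is feasible. Let $E(\xi)$ denote the least cost with $\xi$ stops.

**Theorem 3** *For equidistant stations, there are weights $w_0,w_1,\ldots\ge0$, finitely many of them nonzero, such that*

$$g(xh)=\sum_{j\ge0}w_j(x-j)^+\qquad(x=0,1,\dots,z).\tag{2}$$

*For $m\le\xi\le n$, every balanced policy with $\xi$ stops is optimal among policies with $\xi$ stops, and for any such weights,*

$$E(\xi)=\gamma H+s\xi+\sum_{j\ge0}w_j(n-j\xi)^+.\tag{3}$$

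*Proof.* In Appendix A1. ■

For a linear cost, two weights suffice. Define

$$y=\lfloor a/h\rfloor,\qquad\delta=(y+1)h-a,\qquad\varepsilon=a-yh.$$

Then $\delta,\varepsilon\ge0$, $\ \delta+\varepsilon=h$, and $\delta y+\varepsilon(y+1)=a$. For every integer $x$,

$$(xh-a)^+=\delta\,(x-y)^++\varepsilon\,(x-y-1)^+,\tag{4}$$

since both sides vanish when $x\le y$ and equal $xh-a$ when $x\ge y+1$. This identity leads to the main theorem.

**Theorem 4** *Suppose that the stations are equidistant and Assumption 1 holds, and let $\xi^*$ be the smallest optimal number of stops. For $y\ge1$, put*

$$\tau_0=nh-a\Big\lfloor\frac ny\Big\rfloor,\qquad \tau_1=\Big(n-y\Big\lfloor\frac ny\Big\rfloor\Big)\delta,\qquad \tau_2=a-\Big((y+1)\Big\lceil\frac n{y+1}\Big\rceil-n\Big)\varepsilon.$$

*If $n/(y+1)>\lfloor n/y\rfloor$, then*

$$\xi^*=\begin{cases}\lceil n/y\rceil, & \rho<\tau_0\\ \lfloor n/y\rfloor, & \tau_0\le\rho<a\ \text{ and }\ \lfloor n/y\rfloor\ge m\\ m, & \text{otherwise.}\end{cases}\tag{5}$$

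*If $n/(y+1)\le\lfloor n/y\rfloor$, then*

$$\xi^*=\begin{cases}\lceil n/y\rceil, & \rho<\tau_1\\ \lfloor n/y\rfloor, & \tau_1\le\rho<y\delta\ \text{ and }\ \lfloor n/y\rfloor\ge m\\ \lceil n/(y+1)\rceil, & y\delta\le\rho<\tau_2\ \text{ and }\ \lceil n/(y+1)\rceil\ge m\\ \lfloor n/(y+1)\rfloor, & \tau_2\le\rho<a\ \text{ and }\ \lfloor n/(y+1)\rfloor\ge m\\ m, & \text{otherwise.}\end{cases}\tag{6}$$

*For $y=0$, we have $\xi^*=n$ if $\rho<a$ and $\xi^*=m$ otherwise.*

*Proof.* In Appendix A1. ■

In the version of SDK used here, the displayed statement has floors in place of our ceilings in their (6a), (6c), (6e), and the threshold $\tau_2$. It also has $\alpha q_{max}$ in place of $q_{max}$ in the expression for $m$ in their (5b) and (5c). Their proof arrives at the expressions above, so we regard these differences as misprints. Section 6 shows that the literal reading is false. SDK's formula is undefined when $y=0$.

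## 5 Model extensions

Formula (3) does not need Assumption 1, so it also locates the optimum for nonlinear costs, such as the exponential cost in SDK's experiments. Take weights as in Theorem 3. Let $\ell$ be the smallest $j\in\{1,\dots,z-1\}$ with $\sum_{i=1}^{j}i\,w_i>s$, or let $\ell=z$ if there is none. This leg length does not depend on $n$.

**Corollary 1** *For equidistant stations and any convex nondecreasing $f$ with $f(0)=0$, at least one of $\lceil n/\ell\rceil$ and $\max\{m,\lfloor n/\ell\rfloor\}$ is an optimal number of stops.*

*Proof.* In Appendix A1. ■

## 6 Numerical example

Take $n=25$, $h=1$, $q_{max}=5$, $a=3.5$, and a linear cost. Then $y=3$, $m=5$, and $\delta=\varepsilon=1/2$. The overcharge removed by one more stop is the average of the two middle rows of Table 1.

| Stops $\xi$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| Least total overcharge | 7.5 | 4 | 2 | 0.5 | 0 |
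| $\min\{3,(25-3\xi)^+\}$ | 3 | 3 | 3 | 1 | 0 |
| $\min\{4,(25-4\xi)^+\}$ | 4 | 1 | 0 | 0 | 0 |
| Removed by one more stop | 3.5 | 2 | 1.5 | 0.5 | 0 |

Table 1: The thresholds $a,\tau_2,y\delta,\tau_1$ as successive savings

The smallest optimal number of stops is $9$, $8$, $7$, $6$, or $5$ as $\rho$ lies in $[0,0.5)$, $[0.5,1.5)$, $[1.5,2)$, $[2,3.5)$, or $[3.5,\infty]$, respectively. Thus, all five cases of (6) occur. Floors in the first and third cases would give the suboptimal answers $8$ and $6$.

## 7 Conclusions and future work

With equidistant identical stations and a linear overcharging cost, the least total overcharge is a sum of two hinge functions of the number of stops. The eight cases of SDK's theorem record how many of its decrements exceed $s/k$, subject to the minimum feasible number of stops. The proof of Lemma 1 relies on all stations having the same cost function. It would be interesting to find a comparable formula when two types of station alternate along the path.

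## Appendix A1: Proofs

### Proof of Lemma 1

The condition $L_i\le q_{max}$ is necessary. When it holds, $r_i=L_i$ is feasible and has cost (1).

For any feasible policy with these legs, let $q_i\ge0$ be the charge on arrival at stop $i$, and let $q_{\xi+1}\ge0$ be the final charge. Then $q_1=0$, $\ q_i+r_i=L_i+q_{i+1}$, and $\sum_i r_i\ge H$. For $u,v\ge0$ with $0<u+v\le q_{max}$, convexity and $g(0)=0$ give $g(u)\le\frac{u}{u+v}g(u+v)$ and $g(v)\le\frac{v}{u+v}g(u+v)$. Hence $g(u+v)\ge g(u)+g(v)$, and

$$\sum_i\big[g(q_i+r_i)-g(q_i)\big]\ge\sum_i\big[g(L_i)+g(q_{i+1})-g(q_i)\big]=\sum_i g(L_i)+g(q_{\xi+1}).$$

Since $g\ge0$, the cost is at least (1). ■

### Proof of Lemma 2

Passing from $\xi$ to $\xi+1$ changes the objective by $s-k\Delta(\xi)$. This is negative exactly when $\Delta(\xi)>\rho$, that is, exactly when $\xi<N$. ■

### Proof of Theorem 1

Legs of length at most $q_{max}$ require $\xi q_{max}\ge H$, and equal legs are then feasible. They minimize (1) because $\sum_i g(L_i)\ge\xi\,g(H/\xi)$ by convexity. ■

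### Proof of Theorem 2

By Theorem 1, the least cost with $\xi$ stops is $\gamma H+s\xi+k(H-a\xi)^+$. The decrements of $(H-a\xi)^+$ consist of $\lfloor H/a\rfloor$ copies of $a$, then the remainder $H-a\lfloor H/a\rfloor$, then zeros. The number exceeding $\rho$ is $\lceil H/a\rceil$ if $\rho$ is below the remainder, zero if $\rho\ge a$, and $\lfloor H/a\rfloor$ otherwise. Apply Lemma 2 with the lower limit $\lceil H/q_{max}\rceil$, which is at most $\lceil H/a\rceil$. ■

### Proof of Theorem 3

The increments $d_x=g((x+1)h)-g(xh)$, $0\le x<z$, are nonnegative and nondecreasing. Set $w_0=d_0$, set $w_j=d_j-d_{j-1}$ for $1\le j<z$, and set the other weights to zero. Both sides of (2) vanish at $x=0$ and have increments $d_x$, so (2) holds.

Let the legs have $x_1,\dots,x_\xi$ edges. For every integer $j$,

$$\sum_{i=1}^{\xi}(x_i-j)^+\ \ge\ \Big(\sum_{i=1}^{\xi}(x_i-j)\Big)^+=(n-j\xi)^+.$$

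For a balanced policy, the integers $x_i-j$ differ by at most one, so they are all nonnegative or all nonpositive, and equality holds. Multiply by $w_j$, sum over $j$, and apply Lemma 1. ■

### Proof of Theorem 4

By (4) and Theorem 3, we have $E(\xi)=\gamma H+s\xi+kW(\xi)$ for $m\le\xi\le n$, where

$$W(\xi)=\delta\,(n-y\xi)^++\varepsilon\,(n-(y+1)\xi)^+.$$

This expression defines $W$ for all integers $\xi\ge0$, and its decrements are

$$\Delta(\xi)=\delta\min\{y,\,(n-y\xi)^+\}+\varepsilon\min\{y+1,\,(n-(y+1)\xi)^+\}.\tag{7}$$

They are nonincreasing and vanish for $\xi\ge n$. So the number $N$ of decrements exceeding $\rho$ is at most $n$, and Lemma 2 gives

$$\xi^*=\max\{m,N\}.$$

It remains to count. If $y=0$, then (7) consists of $n$ copies of $a$ followed by zeros, which settles that case.

For $y\ge1$, put $p=\lfloor n/y\rfloor$ and $t=\lceil n/(y+1)\rceil$. The two minima in (7) run through the sequences

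$$\underbrace{y,\dots,y}_{p},\ n-yp,\ 0,\dots\qquad\text{and}\qquad\underbrace{y+1,\dots,y+1}_{t-1},\ n-(y+1)(t-1),\ 0,\dots.$$

Since $n/(y+1)<p+1$, we have $t=p+1$ in the setting of (5), while $t\le p$ in the setting of (6). Adding the two sequences with weights $\delta$ and $\varepsilon$ gives

$$\Delta=\begin{cases}\big(\underbrace{a,\dots,a}_{p},\ \tau_0,\ 0,\dots\big), & t=p+1\\[3mm] \big(\underbrace{a,\dots,a}_{t-1},\ \tau_2,\ \underbrace{y\delta,\dots,y\delta}_{p-t},\ \tau_1,\ 0,\dots\big), & t\le p.\end{cases}$$

Each remainder lies between zero and its divisor, so $\tau_0\le a$ in the first line and $\tau_1\le y\delta\le\tau_2\le a$ in the second. Therefore $N=p+1,\ p$ on the successive ranges of $\rho$ in (5), and $N=p+1,\ p,\ t,\ t-1$ on those in (6). In both settings, $N=0$ for $\rho\ge a$.

These counts are the stated values. Indeed, $p+1=\lceil n/y\rceil$ unless $y$ divides $n$, in which case (6) applies and its first range is empty. Likewise, $t-1=\lfloor n/(y+1)\rfloor$ unless $y+1$ divides $n$, in which case the fourth range of (6) is empty. Finally, $\lceil n/y\rceil\ge m$ because $y\le z$. Taking $\max\{m,N\}$ gives (5) and (6). ■

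### Proof of Proposition 1

By Lemma 1, every path from $1$ to $n+1$ in the network gives a feasible policy whose cost is the path's weight. It therefore suffices to find an optimal policy whose legs are all arcs. There are finitely many sets of stops, and stopping at every station is feasible. Among the optimal sets $S$, choose one that minimizes $\sum_{i\in S}(n+1-i)$.

Suppose that one of its legs $(i,j)$ is not an arc. Then $j\le n$ and $L_{i,j+1}\le a$. Delete the stop at $j$ if $j+1$ is a stop or the destination, and otherwise move it to $j+1$. The leg from $i$ now has length at most $a$, so it is feasible and has no overcharging cost. The following leg shrinks or disappears. Thus (1) does not increase while the chosen sum decreases, a contradiction. ■

### Proof of Corollary 1

Extend the right side of (3) to real $\xi>0$. It is continuous and piecewise linear, with slope $s-\sum_{j<n/\xi}j\,w_j$ away from its breakpoints.

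For $\xi>n/\ell$, only indices $j<\ell$ contribute, so the slope is nonnegative. If $\ell<z$, then for $\xi<n/\ell$ all indices $j\le\ell$ contribute, so the slope is negative. If $\ell=z$, no feasible $\xi$ lies below $n/\ell$.

Since $m\le\lceil n/\ell\rceil\le n$, the minimum over feasible integers is attained at $\lceil n/\ell\rceil$, or at $\lfloor n/\ell\rfloor$ provided that this is at least $m$. ■
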